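```latex
\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\title{Extremal dependence for traces of Wishart matrices:\\
a rearrangement inequality for pairs\\
and a counterexample in dimension seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among trace-Wishart vectors with given shape parameter and margins, the Laplace transform is smallest under independence and largest when the principal axes of the diagonal blocks are aligned. This note asks whether the aligned vector is also the most dependent one in the supermodular order. For pairs, it is. This follows from sharp bounds on the joint distribution function of $\tr(AW)$ and $\tr(BW)$, valid for all real symmetric matrices $A$, $B$ and every orthogonally invariant random symmetric matrix $W$. These bounds extend a theorem of Schechtman, Schlumprecht and Zinn on two ellipsoids. With seven or more components and one degree of freedom, the answer is negative: there are margins for which no most dependent trace-Wishart vector exists.
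\end{abstract}

\noindent\emph{Keywords:} Gaussian product inequality, Laplace transform order, rearrangement inequality, supermodular order, trace, Wishart distribution.

\noindent\emph{MSC 2020:} Primary 60E15; Secondary 15A42, 60B20, 62H10.

\section{Introduction}

Let $\Sigma$ be a symmetric positive semidefinite (SPSD) matrix of size $p\times p$, partitioned into blocks $\Sigma_{ij}$ of size $p_i\times p_j$, where $p=p_1+\dots+p_d$, and let $2\alpha\in\N\cup(p-1,\infty)$. In the terminology of Genest and Ouimet \cite{GO}, a random vector $\bb{X}$ has the trace-Wishart distribution $\mathrm{TW}_{p_1,\dots,p_d}(\alpha,\Sigma)$ if, for all $\bb{t}\in[0,\infty)^d$,
\begin{equation}\label{eq:LT}
\EE\big(e^{-\bb{t}^{\top}\bb{X}}\big)
=|\mathrm{I}_p+\mathrm{diag}(t_1\mathrm{I}_{p_1},\dots,t_d\mathrm{I}_{p_d})\,\Sigma|^{-\alpha}.
\end{equation}
This is the joint law of the traces of the diagonal blocks of a Wishart matrix with $2\alpha$ degrees of freedom, studied earlier by Jensen \cite{Jensen}. It is assumed throughout that no block $\Sigma_{ii}$ is zero, so that each $X_i$ is almost surely positive.

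Work on the Gaussian product inequality (GPI) for these vectors says, in various senses, that independence is the weakest dependence they can have. For instance, Theorem~1 of \cite{GO} implies that
\begin{equation}\label{eq:lower}
\EE\left\{\prod_{i=1}^d f_i(X_i)\right\}\geq\prod_{i=1}^d\EE\{f_i(X_i)\}
\end{equation}
for completely monotone functions $f_1,\dots,f_d$. For positive powers, inequality \eqref{eq:lower} was proved by Ouimet and Greaves \cite{OG} for squared Gaussian variables. When $2\alpha>1$, Zhao \cite{Zhao} proved it for arbitrary blocks, in the stronger form conjectured in \cite{GO}.

The question considered here concerns the other extreme: given the margins, is there a \emph{most} dependent trace-Wishart vector? If all blocks have size $1$, the comonotone vector is trace-Wishart, and the answer is yes by the inequality of Lorentz and Tchen \cite{Lorentz,Tchen}. The question has content only for larger blocks, because two traces whose blocks have non-proportional spectra are never comonotone.

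There is a natural candidate. Let $\lambda_1(A)\geq\lambda_2(A)\geq\cdots$ denote the eigenvalues of a symmetric matrix $A$, and let $G_1,G_2,\dots$ be independent gamma variables with shape $\alpha$ and scale $1$. The \emph{aligned vector} $\bb{X}^\dn$ is defined by
\begin{equation}\label{eq:aligned}
X_i^\dn=\sum_{k=1}^{p_i}\lambda_k(\Sigma_{ii})\,G_k,\qquad i\in\{1,\dots,d\}.
\end{equation}
It is trace-Wishart, it has the same margins as $\bb{X}$, and it maximizes the Laplace transform. The issue is whether
\begin{equation}\label{eq:main}
\EE\{\varphi(\bb{X})\}\leq\EE\{\varphi(\bb{X}^\dn)\}
\end{equation}
for every bounded continuous supermodular function $\varphi$.

The closest earlier result is due to Schechtman, Schlumprecht and Zinn \cite{SSZ}; see Theorem~10 of the preprint version. For a rotation invariant measure and two centered ellipsoids, they showed that the measure of the intersection attains its minimum over rotations at a position in which the ellipsoids have the same axes. For diagonal matrices, related inequalities follow from the theory of arrangement increasing functions \cite{BPT}.

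Section~\ref{sec:2} records the elementary properties of the aligned vector. In Section~\ref{sec:3}, inequality \eqref{eq:main} is proved for $d=2$ and every admissible $\alpha$, by extending the theorem of \cite{SSZ} to all orthogonally invariant random matrices. In Section~\ref{sec:4}, it is shown that \eqref{eq:main} fails for every $d\geq7$ when $2\alpha=1$. The cases that are not settled here are listed in Section~\ref{sec:5}.

\section{Trace-Wishart vectors with given margins}\label{sec:2}

For fixed $\alpha$ and $p_i$, the law of $X_i$ determines the eigenvalues of $\Sigma_{ii}$, and conversely. The \emph{Fr\'echet class} of $\bb{X}$ will mean the set of laws $\mathrm{TW}_{p_1,\dots,p_d}(\alpha,\Sigma')$ having the same univariate margins as $\bb{X}$. Its members are compared as follows.

\begin{definition}[Supermodular order]
A map $\varphi:\R^d\to\R$ is supermodular if $\varphi(\bb{x})+\varphi(\bb{y})\leq\varphi(\bb{x}\vee\bb{y})+\varphi(\bb{x}\wedge\bb{y})$ for all $\bb{x},\bb{y}\in\R^d$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. One writes $\bb{X}\preceq_{\mathrm{sm}}\bb{Y}$ if $\EE\{\varphi(\bb{X})\}\leq\EE\{\varphi(\bb{Y})\}$ for every bounded continuous supermodular map $\varphi$.
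\end{definition}

A smooth map on a box is supermodular if and only if its mixed second partial derivatives are nonnegative. Supermodularity is preserved when a nondecreasing map is applied to each variable.

Let $W\sim\mathrm{Wishart}_p(2\alpha,\mathrm{I}_p/2)$, so that $\EE\{e^{-\tr(TW)}\}=|\mathrm{I}_p+T|^{-\alpha}$ for every SPSD matrix $T$. Its diagonal entries can serve as $G_1,\dots,G_p$. Let $P_i$ be the coordinate projection on the $i$th block and set $A_i=\Sigma^{1/2}P_i\Sigma^{1/2}$. The eigenvalues of $A_i$ are those of $\Sigma_{ii}$, completed by zeros. For any symmetric matrix $A$, write $A^\dn$ and $A^\up$ for the diagonal matrices that list its eigenvalues in nonincreasing and nondecreasing order. Then, in distribution,
\begin{equation}\label{eq:rep}
\bb{X}=\big(\tr(A_1W),\dots,\tr(A_dW)\big),\qquad
\bb{X}^\dn=\big(\tr(A_1^\dn W),\dots,\tr(A_d^\dn W)\big).
\end{equation}
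Let $V$ be the $p\times p$ matrix whose $i$th block of rows consists of the first $p_i$ rows of $(A_i^\dn)^{1/2}$. The identity $|\mathrm{I}_p+TVV^\top|=|\mathrm{I}_p+V^\top TV|$ shows that $\bb{X}^\dn\sim\mathrm{TW}_{p_1,\dots,p_d}(\alpha,VV^\top)$. Thus $\bb{X}^\dn$ belongs to the Fr\'echet class of $\bb{X}$.

The next lemma collects what classical matrix inequalities give in the direction of \eqref{eq:main}. Part~(a) is Fiedler's determinant bound \cite{Fiedler} for several summands.

\begin{lemma}\label{lem:1}
Let $\bb{X}\sim\mathrm{TW}_{p_1,\dots,p_d}(\alpha,\Sigma)$.
\begin{enumerate}
\item[(a)] For all $\bb{t}\in[0,\infty)^d$, one has $\EE(e^{-\bb{t}^\top\bb{X}})\leq\EE(e^{-\bb{t}^\top\bb{X}^\dn})$.
\item[(b)] For all nonnegative integers $n_1,\dots,n_d$, one has $\EE(\prod_iX_i^{n_i})\leq\EE\{\prod_i(X_i^\dn)^{n_i}\}$.
\item[(c)] If $A_1,\dots,A_d$ commute, then $\bb{X}\preceq_{\mathrm{sm}}\bb{X}^\dn$.
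\item[(d)] If the Fr\'echet class of $\bb{X}$ has a greatest element for $\preceq_{\mathrm{sm}}$, it is the law of $\bb{X}^\dn$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
By Ky Fan's inequality \cite[Chapter~9]{MOA}, the vector $\bb{\lambda}(\sum_it_iA_i)$ is majorized by $\sum_it_i\bb{\lambda}(A_i)$. As $u\mapsto\ln(1+u)$ is concave, one has $|\mathrm{I}_p+\sum_it_iA_i|\geq|\mathrm{I}_p+\sum_it_iA_i^\dn|$, which is (a).

Near the origin, $\ln\EE(e^{\bb{t}^\top\bb{X}})=\alpha\sum_{m\geq1}\tr\{(\sum_it_iA_i)^m\}/m$. Horn's inequality for the singular values of a product \cite[Chapter~9]{MOA} gives $|\tr(A_{i_1}\cdots A_{i_m})|\leq\tr(A^\dn_{i_1}\cdots A^\dn_{i_m})$. Each Taylor coefficient is therefore bounded in absolute value by its counterpart for $\bb{X}^\dn$. This domination survives exponentiation, whence (b).

For (c), the $A_i$ may be taken diagonal. Fix $k<\ell$ and, in each $A_i$, put the $k$th and $\ell$th diagonal entries in nonincreasing order. Given the unordered pair $\{G_k,G_\ell\}$ and the other $G_j$, the vector $\bb{X}$ takes two equally likely values $\bb{x}$ and $\bb{y}$. The operation replaces them by $\bb{x}\vee\bb{y}$ and $\bb{x}\wedge\bb{y}$, so it cannot decrease $\EE\{\varphi(\bb{X})\}$. Finitely many such operations lead to $\bb{X}^\dn$.

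Finally, $\bb{x}\mapsto\exp\{-\sum_it_i\max(x_i,0)\}$ is bounded, continuous and supermodular. The Laplace transform of a greatest element is thus at least that of $\bb{X}^\dn$, and (a) gives the reverse inequality. This proves (d).
\end{proof}

\section{Extension of a result of Schechtman et al.\ (1998) and proof of inequality (\ref{eq:main}) for pairs}\label{sec:3}

A random real symmetric matrix $W$ is \emph{orthogonally invariant} if $OWO^\top$ has the same law as $W$ for every orthogonal matrix $O$. The following result requires nothing else. In particular, $W$ need not have a density or moments, and none of the matrices need be semidefinite.

\begin{theorem}\label{thm:1}
Let $W$ be an orthogonally invariant random symmetric matrix of size $p\times p$, and let $A$ and $B$ be real symmetric matrices of the same size. Then, for all reals $x$ and $y$,
\begin{align*}
\PP\{\tr(A^\dn W)\leq x,\ \tr(B^\up W)\leq y\}
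&\leq\PP\{\tr(AW)\leq x,\ \tr(BW)\leq y\}\\
&\leq\PP\{\tr(A^\dn W)\leq x,\ \tr(B^\dn W)\leq y\}.
\end{align*}
\end{theorem}

The three pairs have the same margins, and the bounds are plainly the best possible given the spectra of $A$ and $B$.

The proof measures the distance between two half-spaces by the probability of their symmetric difference. For this distance, linear interpolation is a shortest path, and replacing each matrix by its ordered spectrum does not lengthen a path. The device of following the eigenvalues along a segment is borrowed from the proof of Lidskii's theorem in Kato \cite[Section~II.6]{Kato}. It relies on the following standard fact.

\begin{lemma}\label{lem:2}
Let $H_\tau=(1-\tau)A+\tau B$. The map $\tau\mapsto H_\tau^\dn$ is continuous and piecewise analytic on $[0,1]$. For all but finitely many $\tau\in[0,1]$, there is an orthogonal matrix $O$ such that $O^\top H_\tau O=H_\tau^\dn$ and $\rd H_\tau^\dn/\rd\tau$ is the diagonal part of $O^\top(B-A)O$.
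\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:2}]
By Rellich's theorem \cite[Section~II.6]{Kato}, $H_\tau$ has real orthonormal eigenvectors $\bb{v}_k(\tau)$ and eigenvalues $\mu_k(\tau)$ that are analytic in $\tau\in\R$. Differentiating $\mu_k=\bb{v}_k^\top H_\tau\bb{v}_k$ gives $\mu_k'=\bb{v}_k^\top(B-A)\bb{v}_k$. Two of the functions $\mu_k$ are either identical or equal at only finitely many points of $[0,1]$. Between such points, a fixed permutation puts the eigenvalues in nonincreasing order. The permuted eigenvectors are the columns of $O$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
Put $c_\tau=(1-\tau)x+\tau y$ and
\[
L_\tau=\tr(H_\tau W)-c_\tau,\qquad L_\tau^\dn=\tr(H_\tau^\dn W)-c_\tau .
\]
Given $\delta>0$, let $\Phi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$. Because $L_\tau$ is affine in $\tau$, the map $\tau\mapsto\Phi(L_\tau)$ is monotone. With a dot denoting the derivative in $\tau$, one thus has an equality for $L$ and an inequality for $L^\dn$:
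\begin{equation}\label{eq:length}
|\Phi(L_1)-\Phi(L_0)|=\int_0^1\Phi'(L_\tau)\,|\dot L_\tau|\,\rd\tau,\qquad
|\Phi(L_1^\dn)-\Phi(L_0^\dn)|\leq\int_0^1\Phi'(L^\dn_\tau)\,|\dot L^\dn_\tau|\,\rd\tau .
\end{equation}

Fix $\tau$ and $O$ as in Lemma~\ref{lem:2}, and let $M=O^\top(B-A)O$. If $S$ is a diagonal matrix with diagonal entries $\pm1$, then $SH_\tau^\dn S=H_\tau^\dn$. Replacing $W$ by $OSWSO^\top$, which has the same law, yields
\[
\EE\big\{\Phi'(L_\tau)\,|\dot L_\tau|\big\}
=\EE\big\{\Phi'(L^\dn_\tau)\,|\tr(SMSW)-(y-x)|\big\}.
\]
The average of $SMS$ over the $2^p$ choices of $S$ is the diagonal part of $M$, that is, $\rd H^\dn_\tau/\rd\tau$. Averaging the last identity over $S$ and using the triangle inequality, one finds that, in $[0,\infty]$,
\[
\EE\big\{\Phi'(L_\tau)\,|\dot L_\tau|\big\}\geq\EE\big\{\Phi'(L^\dn_\tau)\,|\dot L^\dn_\tau|\big\}.
\]

By \eqref{eq:length} and Tonelli's theorem, $\EE|\Phi(L_1)-\Phi(L_0)|\geq\EE|\Phi(L_1^\dn)-\Phi(L_0^\dn)|$. As $\delta\to0$, the function $\Phi$ converges at every point to the indicator of $(0,\infty)$. Hence
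\[
\PP\big(\{L_0\leq0\}\,\triangle\,\{L_1\leq0\}\big)\geq\PP\big(\{L^\dn_0\leq0\}\,\triangle\,\{L^\dn_1\leq0\}\big).
\]
Now $\PP(E\triangle E')=\PP(E)+\PP(E')-2\PP(E\cap E')$, and $L_\tau$ has the same law as $L_\tau^\dn$ for each $\tau$. The upper bound follows.

Next apply the upper bound to $(A,-B)$ at $(x,-y)$. Since $(-B)^\dn=-B^\up$, it reads
\[
\PP\{\tr(AW)\leq x,\ \tr(BW)\geq y\}\leq\PP\{\tr(A^\dn W)\leq x,\ \tr(B^\up W)\geq y\}.
\]
Subtracting both sides from $\PP\{\tr(AW)\leq x\}$ gives the lower bound with $<y$ in place of $\leq y$. A limit from the right in $y$ completes the proof.
\end{proof}

Because the margins agree, Theorem~\ref{thm:1} remains valid for any two half-lines, open or closed, that point in the same direction. Integration over level sets then shows that if $f$ and $g$ are nonnegative and monotone in the same direction,
\begin{equation}\label{eq:product}
\begin{split}
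\EE\big[f\{\tr(A^\dn W)\}\,g\{\tr(B^\up W)\}\big]
&\leq\EE\big[f\{\tr(AW)\}\,g\{\tr(BW)\}\big]\\
&\leq\EE\big[f\{\tr(A^\dn W)\}\,g\{\tr(B^\dn W)\}\big].
\end{split}
\end{equation}
This settles the question for pairs, and gives the sharp reverse form of the bivariate GPI for traces in Corollary~2 of \cite{GO}.

\begin{corollary}\label{cor:1}
Let $\bb{X}=(X_1,X_2)\sim\mathrm{TW}_{p_1,p_2}(\alpha,\Sigma)$, and let $a,b\in(0,\infty)$.
\begin{enumerate}
\item[(a)] One has $\bb{X}\preceq_{\mathrm{sm}}\bb{X}^\dn$.
\item[(b)] One has
\[
\EE(X_1^a)\,\EE(X_2^b)\leq\EE(X_1^aX_2^b)\leq\EE\{(X_1^\dn)^a(X_2^\dn)^b\}.
\]
Equality holds on the right if and only if
$\tr(\Sigma_{12}\Sigma_{21})=\sum_{k\leq\min(p_1,p_2)}\lambda_k(\Sigma_{11})\lambda_k(\Sigma_{22})$.
\item[(c)] If $p_1\leq p_2$ and $\Sigma_{22}=\mathrm{I}_{p_2}$, then
\[
\EE(X_1^aX_2^b)\leq
\frac{\Gamma(\alpha p_2)\,\Gamma(\alpha p_2+a+b)}{\Gamma(\alpha p_2+a)\,\Gamma(\alpha p_2+b)}\,
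\EE(X_1^a)\,\EE(X_2^b),
\]
and the constant is attained in the Fr\'echet class of $\bb{X}$, whatever $\Sigma_{11}$ may be.
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:1}]
For pairs with equal margins, the pointwise order of distribution functions is equivalent to the supermodular order \cite{Tchen}. Thus (a) follows from \eqref{eq:rep} and Theorem~\ref{thm:1}.

The inequalities in (b) are instances of \eqref{eq:product}. Indeed, $\tr(A_1^\dn W)$ involves only the first $p_1$ diagonal entries of $W$ and $\tr(A_2^\up W)$ only the last $p_2$, so these two variables are independent. The gap in the right-hand inequality is
\[
ab\int_0^\infty\!\!\int_0^\infty x^{a-1}y^{b-1}
\big\{\PP(X_1^\dn>x,X_2^\dn>y)-\PP(X_1>x,X_2>y)\big\}\,\rd x\,\rd y .
\]
The integrand is nonnegative, so the vanishing of the gap does not depend on $(a,b)$. By \eqref{eq:LT}, the covariance of $X_1$ and $X_2$ is $\alpha\,\tr(\Sigma_{12}\Sigma_{21})$. The choice $a=b=1$ therefore gives the stated condition.

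In (c), $X_2^\dn=G_1+\dots+G_{p_2}$ is gamma with shape $\alpha p_2$ and is independent of $X_1^\dn/X_2^\dn$. For $\bb{X}^\dn$, the joint moment divided by the product of the marginal moments is thus $\EE(X_2^{a+b})/\{\EE(X_2^a)\EE(X_2^b)\}$, which is the stated constant.
\end{proof}

Theorem~\ref{thm:1} also provides a sharp reverse of inequality \eqref{eq:lower} in every dimension, under a restriction on either the blocks or the functions.

\begin{corollary}\label{cor:2}
Let $\bb{X}\sim\mathrm{TW}_{p_1,\dots,p_d}(\alpha,\Sigma)$, and let $f_1,\dots,f_d$ be nonnegative functions on $(0,\infty)$. The inequality
\begin{equation}\label{eq:reverse}
\EE\left\{\prod_{i=1}^df_i(X_i)\right\}\leq\EE\left\{\prod_{i=1}^df_i(X_i^\dn)\right\}
\end{equation}
holds, with values in $[0,\infty]$, in each of the following cases.
\begin{enumerate}
\item[(a)] The $f_i$ are monotone in the same direction, and there are at most two distinct matrices among $A_1^\dn,\dots,A_d^\dn$ up to positive factors.
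\item[(b)] The function $f_1$ is nonincreasing, and $f_2,\dots,f_d$ are completely monotone.
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:2}]
In (a), it suffices to treat indicators of half-lines $I_1,\dots,I_d$ pointing in the same direction. Within each proportionality class, the events $\{X_i^\dn\in I_i\}$ are nested. Keep only the index of the smallest event in each class. This leaves the right-hand side of \eqref{eq:reverse} unchanged and does not decrease the left-hand side, so \eqref{eq:product} applies.

In (b), monotone convergence and Bernstein's theorem reduce the claim to a bounded $f_1$ and $f_i(x)=e^{-t_ix}$ with $t_i\geq0$ for $i\geq2$. Let $\bb{G}=(G_1,\dots,G_p)$ and put
\[
\bb{u}=\bb{\lambda}\Big(\sum_{i\geq2}t_iA_i\Big),\qquad
\bb{v}=\sum_{i\geq2}t_i\bb{\lambda}(A_i),\qquad
\Psi(\bb{w})=\EE\big[f_1\{\bb{\lambda}(A_1)^\top\bb{G}\}\,e^{-\bb{w}^\top\bb{G}}\big].
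\]
By \eqref{eq:product}, the left-hand side of \eqref{eq:reverse} is at most $\Psi(\bb{u})$, and the right-hand side is $\Psi(\bb{v})$.

Let $h(\bb{G})$ be the integrand of $\Psi(\bb{u})$, and let $m_k=\EE\{G_kh(\bb{G})\}=-\partial_k\Psi(\bb{u})$. If $\bb{G}'$ is obtained by exchanging $G_k$ and $G_{k+1}$, then
\[
2(m_{k+1}-m_k)=\EE\big[(G_{k+1}-G_k)\{h(\bb{G})-h(\bb{G}')\}\big]\geq0,
\]
because $\bb{\lambda}(A_1)$ and $\bb{u}$ have nonincreasing entries. Since $\bb{v}$ majorizes $\bb{u}$, summation by parts gives $\sum_km_k(v_k-u_k)\leq0$. The convexity of $\Psi$ then yields $\Psi(\bb{v})\geq\Psi(\bb{u})-\sum_km_k(v_k-u_k)\geq\Psi(\bb{u})$.
\end{proof}

When $W=\bb{Z}\bb{Z}^\top$ for a rotation invariant vector $\bb{Z}$ and $A$, $B$ are positive definite, the lower bound in Theorem~\ref{thm:1} is the theorem of \cite{SSZ}, with the order of the axes specified. The rank-one case, to which Wishart matrices with integer degrees of freedom can be reduced, should thus be credited to these authors, although they state only the minimum. The left-hand inequality in Corollary~\ref{cor:1}(b) is also known \cite{Royen,Zhao}.

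Theorem~\ref{thm:1} covers, in addition, non-integer degrees of freedom, matrix beta and inverse Wishart laws, random projections, and more generally $W=OCO^\top$ with $C$ a fixed symmetric matrix and $O$ Haar distributed. In this last form, it is a distributional refinement of two classical results. Comparing covariances gives von Neumann's inequality $\tr(AB)\leq\tr(A^\dn B^\dn)$. Taking $C$ to be a projection and comparing the essential suprema of $\tr\{(A-B)W\}$ and $\tr\{(A^\dn-B^\dn)W\}$, which the theorem ranks in the convex order, gives Lidskii's majorization.

\section{A counterexample to inequality (\ref{eq:main}) in dimension seven}\label{sec:4}

By Corollary~\ref{cor:1}, every bivariate margin of $\bb{X}^\dn$ is as dependent as it can be. Together with Lemma~\ref{lem:1}, this might suggest that inequality \eqref{eq:main} always holds. It does not.

\begin{theorem}\label{thm:2}
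Let $2\alpha=1$ and $d\geq7$. There exist integers $p_1,\dots,p_d\in\{1,2,3,4\}$, a positive definite matrix $\Sigma$ with $\Sigma_{ii}=\mathrm{I}_{p_i}$ for every $i$, and a bounded continuous supermodular function $\varphi$ such that $\bb{X}\sim\mathrm{TW}_{p_1,\dots,p_d}(1/2,\Sigma)$ satisfies
\[
\EE\{\varphi(\bb{X})\}>\E E\{\varphi(\bb{X}^\dn)\}.
\]
Consequently, the Fr\'echet class of $\bb{X}$ has no greatest element in the supermodular order.
\end{theorem}

The example consists of the squared norms of the projections of a Gaussian vector in $\R^4$ on the subspaces of two nearby complete flags. To first order in the angle between the flags, inequality \eqref{eq:main} would imply a Jensen inequality for the following class of functions, which need not be convex.

\begin{definition}[Directional convexity]
A map $F:\R^3\to\R$ is directionally convex if it is supermodular and convex in each variable separately.
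\end{definition}

For continuous $F$, this amounts to
\[
F(\bb{x}+\bb{u}+\bb{v})-F(\bb{x}+\bb{u})-F(\bb{x}+\bb{v})+F(\bb{x})\geq0
\]
for all $\bb{x}\in\R^3$ and $\bb{u},\bb{v}\in[0,\infty)^3$. The property is therefore preserved by mollification, and by affine substitutions whose linear part has nonnegative entries. For smooth $F$, it means that all second partial derivatives are nonnegative.

Set
\[
\theta_{12}=4,\quad\theta_{13}=-3,\quad\theta_{14}=1,\quad
\theta_{23}=7,\quad\theta_{24}=-4,\quad\theta_{34}=-10,
\]
and define $\bb{\eta}:\R^4\to\R^3$ by $\eta_\ell(\bb{z})=\sum_{j\leq\ell<k}\theta_{jk}z_jz_k$. Explicitly,
\begin{align*}
\eta_1(\bb{z})&=4z_1z_2-3z_1z_3+z_1z_4,\\
\eta_2(\bb{z})&=-3z_1z_3+z_1z_4+7z_2z_3-4z_2z_4,\\
\eta_3(\bb{z})&=z_1z_4-4z_2z_4-10z_3z_4.
\end{align*}
The vector $\bb{\eta}$ has mean zero over $\{-1,1\}^4$. The next lemma shows that Jensen's inequality fails for it. The search for such an example was suggested by \v{S}ver\'ak's construction of a rank-one convex function that is not quasiconvex \cite{Sverak}.

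\begin{lemma}\label{lem:3}
There exists a smooth directionally convex function $F:\R^3\to\R$ with bounded gradient such that $F(\bb{0})=0$ and $\sum_{\bb{s}\in\{-1,1\}^4}F\{\bb{\eta}(\bb{s})\}<0$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:3}]
Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and let
\[
g(x,y)=x_+y_+,\qquad h(x,y)=(1-x)_++(1-y)_+-1 .
\]
Both functions are supermodular and convex in each variable. Moreover, $g$ is nondecreasing and $h$ is nonincreasing in each variable. One also has $g+h\geq0$. This is clear if $x\leq0$ or $y\leq0$, and otherwise $g(x,y)+h(x,y)\geq\{1-\min(x,1)\}\{1-\min(y,1)\}$. Now consider
\[
F_0(x,y,v)=g(x,y)\,v_++h(x,y)\,v_- .
\]
For fixed $v$, it is supermodular and separately convex in $(x,y)$. Its slope in $v$ is $-h$ for $v<0$ and $g$ for $v>0$. These slopes are nondecreasing in $x$ and $y$, and $-h\leq g$. Hence $F_0$ is directionally convex, and so is
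\[
F_1(x_1,x_2,x_3)=F_0(x_1,\,x_2,\,x_2+x_3+10).
\]
Note that $F_1(\bb{0})=0$. As $\bb{\eta}(-\bb{s})=\bb{\eta}(\bb{s})$, it is enough to list the sign vectors with $s_1=1$:
\[
\begin{array}{c|rrr|c|r}
(s_2,s_3,s_4)&\eta_1&\eta_2&\eta_3&\eta_2+\eta_3+10&F_1(\bb{\eta})\\\hline
(+,+,+)&2&1&-13&-2&-2\\
(+,+,-)&0&7&13&30&0\\
(+,-,+)&8&-7&7&10&0\\
(+,-,-)&6&-1&-7&2&0\\
(-,+,+)&-6&-5&-5&0&0\\
(-,+,-)&-8&-15&5&0&0\\
(-,-,+)&0&15&15&40&0\\
(-,-,-)&-2&5&-15&0&0
\end{array}
\]
The sum over all $16$ sign vectors is thus $-4$.

Let $\kappa$ be the nearest point projection on the cube $[-15,15]^3$, and let $C_0$ be a Lipschitz constant of $F_1$ on this cube. The function
\[
F_2(\bb{x})=F_1\{\kappa(\bb{x})\}+C_0\sum_{k=1}^3(|x_k|-15)_+
\]
is Lipschitz and supermodular. It is convex in each variable, because the corresponding slope equals $-C_0$ below $-15$, is nondecreasing with values in $[-C_0,C_0]$ on $(-15,15)$, and equals $C_0$ above $15$. It agrees with $F_1$ at the origin and at the points in the table. To obtain $F$, mollify $F_2$ at a sufficiently small scale and subtract the value at the origin.
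\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
First take $d=7$. Let $\bb{Z}\sim\mathcal{N}_4(\bb{0},\mathrm{I}_4/2)$, and let $K$ be the skew-symmetric $4\times4$ matrix with $K_{jk}=\theta_{jk}/2$ for $j<k$. For $\varepsilon>0$, let $\bb{Z}^\varepsilon=e^{\varepsilon K}\bb{Z}$, which has the same law as $\bb{Z}$. Define $\bb{Y}=(Y_1,\dots,Y_4)$ and $\bb{Y}^\varepsilon=(Y_1^\varepsilon,Y_2^\varepsilon,Y_3^\varepsilon)$ by
\[
Y_k=\sum_{j\leq k}Z_j^2,\qquad Y^\varepsilon_\ell=\sum_{j\leq\ell}(Z^\varepsilon_j)^2 .
\]
The vector $\bb{X}=(\bb{Y},\bb{Y}^\varepsilon)$ has distribution $\mathrm{TW}_{1,2,3,4,1,2,3}(1/2,\Sigma)$ for an SPSD matrix $\Sigma$ whose diagonal blocks are identity matrices. By \eqref{eq:aligned}, one may take $\bb{X}^\dn=(\bb{Y},\bb{Y}^0)$ with $\bb{Y}^0=(Y_1,Y_2,Y_3)$. The skew-symmetry of $K$ implies that, as $\varepsilon\to0$,
\begin{equation}\label{eq:limit}
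\frac{Y_\ell^\varepsilon-Y_\ell}{\varepsilon}\longrightarrow
2\sum_{j\leq\ell}Z_j(K\bb{Z})_j=\eta_\ell(\bb{Z}),
\end{equation}
and the quotient is bounded in absolute value by a constant multiple of $\|\bb{Z}\|^2$.

Given $\bb{Y}$, the absolute values $|Z_j|$ are fixed and the signs of the $Z_j$ are independent and uniform. It follows that $\EE\{\bb{\eta}(\bb{Z})\mid\bb{Y}\}=\bb{0}$. It also follows that $\EE[F\{\bb{\eta}(\bb{Z})\}\mid\bb{Y}=\bb{y}]$, with $F$ as in Lemma~\ref{lem:3}, is a continuous function of $\bb{y}$ which is negative at $\bb{y}=(1,2,3,4)$. The density of $\bb{Y}$ is positive near that point. Hence there is a smooth function $\chi\geq0$ with compact support in $(0,5)^4$ such that
\begin{equation}\label{eq:negative}
\EE\big[\chi(\bb{Y})\,F\{\bb{\eta}(\bb{Z})\}\big]<0 .
\end{equation}

For $\bb{y}\in\R^4$ and $\bb{y}'\in\R^3$, let
\[
\psi_\varepsilon(\bb{y},\bb{y}')=-\chi(\bb{y})\,
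F\Big(\frac{y_1'-y_1}{\varepsilon},\frac{y_2'-y_2}{\varepsilon},\frac{y_3'-y_3}{\varepsilon}\Big).
\]
For $k\leq4$ and $\ell\leq3$, with the convention $\partial_4F=0$, one has
\[
\frac{\partial^2\psi_\varepsilon}{\partial y_k\,\partial y'_\ell}
=\frac{\chi\,\partial_k\partial_\ell F}{\varepsilon^2}-\frac{\partial_k\chi\;\partial_\ell F}{\varepsilon}
\geq-\frac{C}{\varepsilon},
\]
where $C$ does not depend on $\varepsilon$, because $F$ is directionally convex and has a bounded gradient. Let $C_\varepsilon$ bound the absolute values of all second partial derivatives of $\psi_\varepsilon$ on $[0,5]^7$. Then
\[
\varphi_\varepsilon(\bb{y},\bb{y}')=\psi_\varepsilon(\bb{y},\bb{y}')
+\frac{C}{\varepsilon}\sum_{k=1}^4\sum_{\ell=1}^3y_ky'_\ell
+C_\varepsilon\Big(\sum_{j<k\leq4}y_jy_k+\sum_{j<k\leq3}y'_jy'_k\Big)
\]
is supermodular on $[0,5]^7$. Extend it to $\R^7$ by first replacing each coordinate $x$ by its nearest point $\bar x$ in $[0,5]$. The extension is bounded, continuous and supermodular.

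It remains to compare the expectations of the three terms under $\bb{X}$ and $\bb{X}^\dn$. The term involving $C_\varepsilon$ has the same expectation under both, because $\bb{Y}^\varepsilon$ and $\bb{Y}^0$ have the same law. The term $\psi_\varepsilon$ vanishes at $\bb{X}^\dn$. Its value at $\bb{X}$ is unaffected by the truncation: it is zero if $Y_4\geq5$, and otherwise all seven coordinates lie in $[0,5)$. Therefore,
\begin{align*}
\EE\{\varphi_\varepsilon(\bb{X})\}-\EE\{\varphi_\varepsilon(\bb{X}^\dn)\}
={}&-\EE\left\{\chi(\bb{Y})\,F\Big(\frac{\bb{Y}^\varepsilon-\bb{Y}^0}{\varepsilon}\Big)\right\}\\
&+C\sum_{k=1}^4\sum_{\ell=1}^3\EE\left(\bar Y_k\,\frac{\bar Y^\varepsilon_\ell-\bar Y_\ell}{\varepsilon}\right).
\end{align*}
Let $\varepsilon\to0$. By \eqref{eq:limit} and dominated convergence, each expectation in the double sum tends to $\EE\{\bar Y_k\,\mathbf{1}(Y_\ell<5)\,\eta_\ell(\bb{Z})\}=0$. The first term tends to $-\EE[\chi(\bb{Y})F\{\bb{\eta}(\bb{Z})\}]$, which is positive by \eqref{eq:negative}. The difference is thus positive for some $\varepsilon>0$, which is now fixed.

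Replacing $\Sigma$ by $(1-\delta)\Sigma+\delta\,\mathrm{I}_{16}$ with $\delta\in(0,1)$ makes it positive definite without changing its diagonal blocks. By \eqref{eq:LT}, the law of $\bb{X}$ is weakly continuous in $\delta$, so the strict inequality persists for small $\delta$. For $d>7$, append independent components with blocks of size $1$, on which $\varphi$ does not depend. The last assertion of the theorem follows from Lemma~\ref{lem:1}(d).
\end{proof}

In view of Lemma~\ref{lem:1}(c), the value of $\EE\{\varphi(\bb{X})\}$ in Theorem~\ref{thm:2} exceeds that given by every commuting family of matrices with the same spectra. The principle that extremal positions have common axes, which underlies \cite{SSZ} and Theorem~\ref{thm:1}, therefore fails for supermodular functions of seven Gaussian quadratic forms.

\section{Closing comments}\label{sec:5}

For trace-Wishart vectors with given shape parameter and margins, a most dependent member always exists in the sense of Laplace transforms, of integer moments, and of all bivariate margins at once. Theorem~\ref{thm:2} shows that it need not exist in the supermodular order.

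The comparisons made here differ from those of Zhao \cite{Zhao}. With the two diagonal blocks of $\Sigma$ fixed and $2\alpha>1$, that paper shows that all mixed moments of all weighted traces are ordered only when one cross block is a multiple of the other. Corollary~\ref{cor:1} fixes the two traces, and then every cross block can be compared with a single one.

Three matters are left open. First, for $2\alpha=1$, inequality \eqref{eq:main} is neither proved nor disproved here when $3\leq d\leq6$. Second, it is undecided for $d\geq3$ when $2\alpha>1$. The proof of Theorem~\ref{thm:2} uses the fact that the diagonal of a rank-one matrix determines its other entries up to finitely many signs, and this has no analog in higher rank. Third, the function $\varphi$ constructed above is not of product form. It thus remains possible that the reverse product inequality \eqref{eq:reverse} holds in every dimension for all nonnegative functions that are monotone in the same direction. For $2\alpha=1$, this would imply that any number of centered ellipsoids have an intersection of largest standard Gaussian measure when their axes are aligned in the same order.

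\end{document}
```

Typographical correction: in the display of Theorem 2, `\E E` should read `\EE`.
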